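# Resolution of a Conjecture Regarding the Triangular Distribution, with Uniform Asymptotics and a General Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimator of the mode of a triangular distribution lies in a small set of order statistics, called matches. The expected number of matches was conjectured to be close to 2 in large samples. For sample size $n$ and mode $\theta$, we prove that it equals $2+\sqrt{2/(\pi v)}+3/(2v)+O(v^{-3/2})$, where $v=n\theta(1-\theta)$. The expansion is uniform in $\theta$ and continues to all orders. We also find the transition to the endpoint modes, and the exact rate at which the number of matches approaches its limit law. For arbitrary continuous distributions on the unit interval, we give a necessary and sufficient condition for the expected number of matches to stay bounded. A companion criterion for convergence settles the beta and two-sided power families.

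## 1 Introduction

The triangular distribution on $[0,1]$ with mode $\theta\in(0,1)$ has cumulative distribution function (CDF)

$$F_\theta(x)=\begin{cases}x^2/\theta, & x<\theta,\\ 1-(1-x)^2/(1-\theta), & x\ge\theta.\end{cases}$$

The endpoint cases are $F_0(x)=1-(1-x)^2$ and $F_1(x)=x^2$. Kotz and Van Dorp (2004, Ch. 1) survey the model and its applications.

Take an independent and identically distributed (IID) sample $X_1,\dots,X_n$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. Call $X_{(j)}$ a *match* if $(j-1)/n<X_{(j)}<j/n$, and let $M_n$ be the number of matches. Oliver (1972) showed that the maximum likelihood estimator of $\theta$ is a match, so $M_n$ likelihood evaluations suffice to compute it. Huang and Shen (2007) conjectured that $\mathbb E(M_n)\approx2$ for large triangular samples. For uniform samples, they found that $\mathbb E(M_n)\sim\sqrt{\pi n/2}$.

Nguyen and McLachlan (2016) gave a formula for $\mathbb E(M_n)$ under a general CDF, together with the bound $O(\sqrt n)$. Their Theorem 2 gives the limit $1.684567$ for $\theta\in\{0,1\}$. For interior modes, their Theorem 3 gives the approximation $2.369134$. They describe this value as conservative, and their simulations point to 2. They also ask which beta distributions make $\mathbb E(M_n)$ converge, and raise the analogous problem for two-sided power distributions.

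Matches are crossings of the diagonal by the empirical CDF; see Rao and Tiwari (1983) for this viewpoint and Dwass (1961) for the uniform case. The closest probabilistic work is that of Nair et al. (1986), who consider two CDFs that cross at finitely many points. Using local Poisson approximation and renewal theory, they obtain limit laws of geometric type for the number of empirical crossings, governed by the derivatives at those points. We claim no novelty for the existence of a limit law at a fixed $\theta$, and our proof of Theorem 5 makes their idea quantitative.

In this article, we prove the conjecture in the sharp form

$$\mathbb E(M_n)=2+\sqrt{\frac2{\pi v}}+\frac3{2v}+O(v^{-3/2}),\qquad v=n\theta(1-\theta)\ge1,\tag{1}$$

with an absolute implied constant, and we extend (1) to all orders. We then treat bounded $v$, and determine the total variation distance from $M_n$ to its limit law to leading order.

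We also approximate $\mathbb E(M_n)$, with logarithmic error, simultaneously for all continuous CDFs. This requires neither smoothness nor a finite set of crossing points, and it yields necessary and sufficient conditions for boundedness and for power growth. To our knowledge, these criteria, the uniform expansions and the exact rate are new.

Section 2 treats arbitrary distributions and Section 3 treats the triangular family. Section 4 compares (1) with exact values. The proofs are in Section 5.

## 2 General Results

Let the sample have a continuous CDF $F$, with $F(0)=0$ and $F(1)=1$. Write $b(j;n,p)$ and $\mathrm{Po}(j;\lambda)$ for the binomial and Poisson mass functions, and $\phi$ for the standard normal density. The letter $C$ denotes absolute constants, which may change from line to line.

Let $N_j$ count the observations in $[0,j/n]$. Almost surely, the indicator that $X_{(j)}$ is a match equals $\mathbb I\{N_j\ge j\}-\mathbb I\{N_{j-1}\ge j\}$. Summing over $j$ gives

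$$M_n=1+\sum_{j=1}^{n-1}\mathbb I\{N_j=j\},\qquad \mathbb E(M_n)=1+\sum_{j=1}^{n-1}b_j,\tag{2}$$

where $b_j=b(j;n,F(j/n))$. The second identity is Theorem 1 of Nguyen and McLachlan (2016).

We work in the classical variance-stabilizing scale $\tau(x)=2\arcsin\sqrt x$. In this scale, the local limit theorem takes the following uniform form.

**Lemma 1.** *Let $1\le j\le n-1$ and $p\in[0,1]$. Put $w=[1/j+1/(n-j)]^{1/2}$ and $z=\sqrt n\,[\tau(p)-\tau(j/n)]$. Then*

$$|b(j;n,p)-w\phi(z)|\le C\big(w^2e^{-z^2/4}+w^3\big).$$

Set $\Delta(x)=\tau(F(x))-\tau(x)$, and define

$$J_n=\sqrt n\int_0^1\frac{\phi(\sqrt n\,\Delta(x))}{\sqrt{x(1-x)}}\,dx,\qquad A(\varepsilon)=\int_0^1\frac{\mathbb I\{|\Delta(x)|\le\varepsilon\}}{\sqrt{x(1-x)}}\,dx.$$

Thus $A(\varepsilon)$ is the length of the set on which $F$ is within $\varepsilon$ of the diagonal, with both length and distance measured in the scale $\tau$.

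**Theorem 1.** *For every continuous $F$ and every $n\ge1$,*

$$|\mathbb E(M_n)-J_n|\le C\log(2+J_n).$$

To identify limits, we need the contribution of the endpoints. For $\lambda\ge0$, let $\rho(\lambda)\in[0,1]$ solve $\rho e^{-\rho}=\lambda e^{-\lambda}$. Differentiation of the series for the tree function (Corless et al., 1996) gives

$$S(\lambda):=\sum_{j\ge1}\mathrm{Po}(j;\lambda j)=\frac{\rho(\lambda)}{1-\rho(\lambda)}.\tag{3}$$

In particular, $S(1)=\infty$. For $\lambda\ne1$, put $\kappa(\lambda)=S(\lambda)-1/(2|\sqrt\lambda-1|)$. We set $S(\infty)=\kappa(\infty)=1/\infty=0$.

**Theorem 2.** *Let $F$ be continuous. All limits in $\varepsilon$ are taken as $\varepsilon\downarrow0$.*

*(a) The sequence $\mathbb E(M_n)$ is bounded if and only if $A(\varepsilon)=O(\varepsilon)$.*

*(b) For $0\le r<1$ and $0\le\ell<\infty$, we have $A(\varepsilon)/\varepsilon^r\to\ell$ if and only if*

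$$\frac{\mathbb E(M_n)}{n^{(1-r)/2}}\to\frac{2^{r/2}\,\Gamma(1+r/2)}{\sqrt{2\pi}}\,\ell.$$

*(c) Suppose that the one-sided derivatives $\alpha=F'(0)$ and $\beta=F'(1)$ exist in $[0,\infty]$. Then $\mathbb E(M_n)$ has a finite limit if and only if $A(\varepsilon)/\varepsilon$ has a finite limit $\ell$. In that case $\alpha,\beta\ne1$, and*

$$\mathbb E(M_n)\to1+\ell/2+\kappa(\alpha)+\kappa(\beta).$$

**Corollary 1.** *Suppose that $F$ has a derivative in $[0,\infty]$ at each point of $\mathcal F=\{t\in[0,1]:F(t)=t\}$. If $F'(t)=1$ for some $t\in\mathcal F$, then $\mathbb E(M_n)\to\infty$. Otherwise $\mathcal F$ is finite, and*

$$\mathbb E(M_n)\to1+S(F'(0))+S(F'(1))+\sum_{t\in\mathcal F\cap(0,1)}\frac1{|F'(t)-1|}.$$

*Remark* 1. This formula is the counterpart, for expectations, of the limit laws of Nair et al. (1986). Theorem 2 also covers tangencies, infinitely many crossings, and CDFs that are not differentiable at their crossings.

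The next corollary answers both questions of Nguyen and McLachlan (2016).

**Corollary 2.** *(a) For the beta density $f(x)\propto x^{p-1}(1-x)^{q-1}$, the sequence $\mathbb E(M_n)$ has a finite limit if and only if $(p,q)\ne(1,1)$. The limit is*

$$\begin{cases}1+1/|f(t)-1|,&(p-1)(q-1)>0,\\ 1,&(p-1)(q-1)<0,\\ 1+S(pq),&\text{exactly one of }p,q\text{ equals }1,\end{cases}$$

*where, in the first case, $t$ is the unique solution of $F(t)=t$ in $(0,1)$.*

*(b) Let $\theta\in(0,1)$ and $0<k\ne1$. For the two-sided power CDF, which equals $\theta(x/\theta)^k$ on $[0,\theta]$ and $1-(1-\theta)[(1-x)/(1-\theta)]^k$ on $[\theta,1]$, we have $\mathbb E(M_n)\to1+1/|k-1|$.*

## 3 Triangular Distribution

Now let $F=F_\theta$. Corollary 2(b) with $k=2$ already gives $\mathbb E(M_n)\to2$ for each fixed $\theta\in(0,1)$. To obtain results that are uniform in $\theta$, write

$$\eta=1-\theta,\qquad\mu=n\theta,\qquad v=n\theta\eta,$$

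and note that $v\le\min(\mu,n-\mu)\le2v$.

**Lemma 2.** *Let $1\le j\le n-1$ and $d=|j-\mu|$. If $\mu/2<j\le\mu$, then*

$$b_j\le\exp\left\{-\frac{d^2}{16(2v+d)}\right\}.$$

*For each integer $K\ge0$, we have $\sum_{K<j\le\mu/2}b_j\le C_K\mu^{-K-1}$, where $C_K$ depends only on $K$. The mirror-image bounds hold to the right of $\mu$, with $n-j$ and $n-\mu$ playing the roles of $j$ and $\mu$.*

The sum in (2) is therefore concentrated near $\mu$ and at its two ends. Expanding both contributions gives the main result.

**Theorem 3.** *There are polynomials $a_1,a_2,\dots$ in two variables such that, for every $K\ge0$ and all $n$ and $\theta$ with $v\ge1$,*

$$\Big|\mathbb E(M_n)-2-\sum_{k=1}^Ka_k(\theta,\xi)\,v^{-k/2}\Big|\le C_Kv^{-(K+1)/2},$$

*where $\xi$ is the fractional part of $n\theta$. The first two polynomials are the constants $a_1=\sqrt{2/\pi}$ and $a_2=3/2$.*

*Remark* 2. Theorem 3 of Nguyen and McLachlan (2016) concerns $n=p+q$ and $\theta=p/(p+q)$, with $p,q\to\infty$. There $v=pq/(p+q)\to\infty$, so the limit is exactly 2, whatever the relative sizes of $p$ and $q$.

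To cover bounded $v$, define for $c\ge0$

$$\Lambda(c)=1+\sum_{1\le j\le c}\mathrm{Po}(j;j^2/c)+\sum_{j>c}\mathrm{Po}(j;2j-c).$$

**Theorem 4.** *The expectation $\mathbb E(M_n)$ is bounded over all $n\ge1$ and $\theta\in[0,1]$. Moreover, as $n\to\infty$,*

$$\sup_{0\le\theta\le1}\big|\mathbb E(M_n)-\Lambda(n\theta(1-\theta))\big|\to0.$$

*The function $\Lambda$ is continuous, $\Lambda(0)=1/(1-\rho(2))\approx1.684567$, and $\Lambda(c)\to2$ as $c\to\infty$.*

We turn finally to the distribution of $M_n$. For $\lambda>1$ and $k\ge1$, put

$$T_k(\lambda)=\frac{(1-\rho(\lambda))\,\rho(\lambda)^{k-1}}{\lambda-1}.$$

Write $\rho=\rho(2)\approx0.406376$. Let $Q$ be the law on $\{1,2,\dots\}$ that gives mass $T_k(2)$ to the integers greater than $k$. Thus $Q(1)=\rho$ and $Q(k+1)=(1-\rho)^2\rho^{k-1}$.

**Theorem 5.** *For all $n$ and $\theta$ with $v\ge2$,*

$$\sum_{k\ge1}\Big|\mathbb P(M_n>k)-T_k\Big(2-\sqrt{2/(\pi v)}\Big)\Big|\le C\,\frac{\log^2v}{v}.\tag{4}$$

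*Consequently, the total variation distance between the law of $M_n$ and $Q$ is $Dv^{-1/2}+O(v^{-1}\log^2v)$, uniformly in $\theta$, where*

$$D=\sqrt{\frac2\pi}\left[\rho(1-\rho)+\frac{\rho(1-2\rho)}{2(1-\rho)}\right]\approx0.2436.$$

## 4 Numerical Results

Table 1 compares the three explicit terms of (1) with the exact values computed by Nguyen and McLachlan (2016, Table 1). The agreement improves as $v$ grows.

Table 1: Exact values of $\mathbb E(M_n)$, with the approximation from (1) in parentheses.

| $n\backslash\theta$ | 0.1 | 0.3 | 0.5 |
|---:|:---:|:---:|:---:|
| 200 | 2.3324 (2.2714) | 2.1668 (2.1588) | 2.1477 (2.1428) |
| 500 | 2.1623 (2.1523) | 2.0935 (2.0922) | 2.0843 (2.0834) |
| 1000 | 2.1031 (2.1008) | 2.0626 (2.0622) | 2.0567 (2.0565) |

The transition in Theorem 4 is not monotone. The terms with $j\le16$ already give $\Lambda(7)>2.4$. Hence, for every large $n$, some mode has $\mathbb E(M_n)>2.369134$.

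## 5 Proofs of Theorems

Let $\psi(u)=u-1-\log u\ge0$, with $\psi(0)=\infty$. For $x=j/n\in(0,1)$, define

$$H(x,p)=x\,\psi\Big(\frac px\Big)+(1-x)\,\psi\Big(\frac{1-p}{1-x}\Big).$$

This is the Kullback–Leibler divergence between two Bernoulli laws, and

$$b(j;n,p)=b(j;n,x)\,e^{-nH(x,p)}\le e^{-nH(x,p)}.\tag{5}$$

With $w=[nx(1-x)]^{-1/2}$ as in Lemma 1, Stirling's series gives

$$b(j;n,x)=\frac w{\sqrt{2\pi}}\exp(\epsilon_n-\epsilon_j-\epsilon_{n-j}).\tag{6}$$

Here $\epsilon_m=1/(12m)+O(m^{-3})$ has a complete asymptotic expansion in powers of $1/m$.

### 5.1 Proof of Lemma 1

Put $\delta=\tau(p)-\tau(x)$. By Jensen's inequality,

$$H(x,p)\ge-2\log\Big(\sqrt{xp}+\sqrt{(1-x)(1-p)}\Big)=-2\log\cos(\delta/2)\ge\delta^2/4.$$

By (5) and (6), both $b(j;n,p)$ and $w\phi(z)$ are therefore at most $Cwe^{-z^2/4}$. This is $O(w^3)$ if $w$ exceeds a fixed positive constant, or if $|z|>w^{-1/3}$.

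We may thus assume that $w$ is small and $w|z|^3\le1$. Since $\delta=zw\sqrt{x(1-x)}$,

$$p-x=\sqrt{x(1-x)}\sin\delta+\tfrac12(1-2x)(1-\cos\delta)=x(1-x)\,zw\,[1+O(|z|w)].$$

The expansion $\psi(1+u)=u^2/2+O(|u|^3)$ now gives $nH(x,p)=z^2/2+O(w|z|^3)$. Hence

$$b(j;n,p)=w\phi(z)\,[1+O(w|z|^3+w^2)].$$

The lemma follows because $|z|^3\phi(z)\le Ce^{-z^2/4}$. ∎

### 5.2 Proof of Theorem 1

Since $J_n\le\sqrt{\pi n/2}$, the case $n=1$ is immediate. Let $n\ge2$. For real $y\in(0,n)$, put

$$w(y)=\Big(\frac1y+\frac1{n-y}\Big)^{1/2},\qquad z(y)=\sqrt n\,\Delta(y/n),\qquad g(y)=w(y)\phi(z(y)).$$

Then $J_n=\int_0^ng$.

The monotonicity of $F$ will take the place of smoothness. The function $z(y)+\int_0^yw=\sqrt n\,\tau(F(y/n))$ is continuous and nondecreasing. So $z$ is continuous and of bounded variation, and

$$|dz|\le dz+2w\,dy$$

as measures. Let $\Psi(t)=\int_{-\infty}^t|\phi'|$, which is bounded. For integers $1\le j_1\le j_2\le n-1$, the total variation of $g$ on $[j_1,j_2]$ is at most

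$$\int_{j_1}^{j_2}\phi(z)\,|dw|+\int_{j_1}^{j_2}w\,d\Psi(z)+2\int_{j_1}^{j_2}w^2|\phi'(z)|\,dy.$$

The function $w$ first decreases and then increases. After integration by parts in the second term, the first two terms are therefore at most $C\max\{w(j_1),w(j_2)\}$. The difference between the sum and the integral of $g$ is bounded by the variation plus one endpoint value. Thus

$$\Big|\sum_{j=j_1}^{j_2}g(j)-\int_{j_1}^{j_2}g\Big|\le C\max\{w(j_1),w(j_2)\}+C\int_{j_1}^{j_2}w^2e^{-z^2/4}\,dy.\tag{7}$$

Take an integer $1\le L\le n/2$, and let $I=[L,n-L]$. Each of $w(L)$, $\int_Iw^3$ and $\sum_{j\in I}w(j)^3$ is at most $CL^{-1/2}$. Also, $w^2e^{-z^2/4}=(2\pi)^{1/4}w^{3/2}g^{1/2}$. By the Cauchy–Schwarz inequality, the right side of (7) for $I$ is at most $CL^{-1/4}(1+J_n)^{1/2}$.

In particular, $\sum_{j\in I}g(j)\le C(1+J_n)$. Lemma 1 and the Cauchy–Schwarz inequality for sums then bound $\sum_{j\in I}|b_j-g(j)|$ by $CL^{-1/4}(1+J_n)^{1/2}$ as well. Hence

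$$\Big|\sum_{j\in I}b_j-\int_Ig\Big|\le CL^{-1/4}(1+J_n)^{1/2}.\tag{8}$$

On $[1,L]$, apply (7) and Lemma 1 with the cruder bound $w^2e^{-z^2/4}\le2/y$. The sum of the $b_j$ there differs from the integral of $g$ by at most $C\log(2L)$. The same holds on $[n-L,n-1]$. The integrals of $g$ over $[0,1]$ and $[n-1,n]$ are bounded.

Finally, choose $L=\min\{\lfloor n/2\rfloor,\lceil(1+J_n)^2\rceil\}$. Either the right side of (8) is bounded, or $I$ has length at most 1 and contributes $O(1)$. Since $\log(2L)\le C\log(2+J_n)$, the theorem follows from (2). ∎

### 5.3 Proof of Theorem 2

By the definition of $A$ and Fubini's theorem,

$$J_n=\sqrt{\frac n{2\pi}}\int_{[0,\infty)}e^{-n\varepsilon^2/2}\,dA(\varepsilon)=\sqrt n\int_0^\infty A(t/\sqrt n)\,t\phi(t)\,dt.\tag{9}$$

In particular,

$$J_n\ge\phi(1)\sqrt n\,A(n^{-1/2}).\tag{10}$$

As $A$ is bounded and monotone, these relations show that $J_n$ is bounded exactly when $A(\varepsilon)=O(\varepsilon)$. Theorem 1 now gives (a).

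We next use Karamata's Tauberian theorem (Bingham et al., 1987, Thm. 1.7.1′). Let $U$ be the distribution function of a finite measure on $[0,\infty)$, and let $\gamma,c\ge0$. The theorem states that $u^{-\gamma}U(u)\to c$ as $u\downarrow0$ if and only if

$$\sigma^\gamma\int e^{-\sigma u}\,dU(u)\to c\,\Gamma(1+\gamma)\quad\text{as }\sigma\to\infty.$$

The integral is monotone in $\sigma$, so it suffices to consider integer $\sigma$. Taking $U(u)=A(\sqrt{2u})$ and $\gamma=r/2$, we obtain from (9), for $0\le r\le1$,

$$\frac{A(\varepsilon)}{\varepsilon^r}\to\ell\quad\Longleftrightarrow\quad\frac{J_n}{n^{(1-r)/2}}\to\frac{2^{r/2}\,\Gamma(1+r/2)}{\sqrt{2\pi}}\,\ell.\tag{11}$$

Theorem 1 gives $\mathbb E(M_n)-J_n=O(\log n)$, and (b) follows.

Under either condition in (c), both $J_n$ and $\mathbb E(M_n)$ are bounded. For fixed $j$, we have $b_j\to\mathrm{Po}(j;\alpha j)$, where the limit is 0 if $\alpha=\infty$. As $S(1)=\infty$, boundedness forces $\alpha\ne1$. Likewise $\beta\ne1$.

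For fixed $y>0$,

$$g(y)\to y^{-1/2}\phi\big(2\sqrt y\,(\sqrt\alpha-1)\big),$$

and this limit has integral $1/(2|\sqrt\alpha-1|)$ over $(0,\infty)$. Since $g(y)\le Cy^{-1/2}$ for $y\le n/2$, dominated convergence gives

$$\lim_{L\to\infty}\lim_{n\to\infty}\Big(\sum_{j=1}^{L-1}b_j-\int_0^Lg\Big)=\kappa(\alpha).$$

The other endpoint gives $\kappa(\beta)$. By (8), the middle range contributes $O(L^{-1/4})$. Therefore $\mathbb E(M_n)-J_n\to1+\kappa(\alpha)+\kappa(\beta)$. Part (c) follows from (11) with $r=1$, where the limit on the right is $\ell/2$. ∎

### 5.4 Proofs of Corollaries 1 and 2

Let $t\in\mathcal F$. As $x\to t$, the ratio $\Delta(x)/(\tau(x)-\tau(t))$ tends to a limit $\zeta_t$. This limit is $F'(t)-1$ at an interior point and $\sqrt{F'(t)}-1$ at an endpoint. If some $\zeta_t=0$, then $A(\varepsilon)/\varepsilon\to\infty$. In that case $\mathbb E(M_n)\to\infty$, by (10) and Theorem 1.

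Otherwise the closed set $\mathcal F$ is finite, since $F'=1$ at any of its accumulation points. Outside any neighborhood of $\mathcal F$, the function $|\Delta|$ is bounded away from zero. Hence

$$\frac{A(\varepsilon)}\varepsilon\to\frac1{|\zeta_0|}+\frac1{|\zeta_1|}+\sum_{t\in\mathcal F\cap(0,1)}\frac2{|\zeta_t|},$$

and Theorem 2(c) gives Corollary 1.

For the beta family, the uniform case diverges by Corollary 1. Let $(p,q)\ne(1,1)$. Then $F'(0)$ equals $\infty$, $q$ or $0$ according as $p<1$, $p=1$ or $p>1$. The symmetric statement holds at 1.

If $(p-1)(q-1)\le0$, then $f$ is strictly monotone, so $F$ has no interior fixed point. If $(p-1)(q-1)>0$, then $F(x)-x$ has opposite signs near 0 and 1, so an interior fixed point $t$ exists. In this case $\log f$ is strictly concave or strictly convex, so $f=1$ has at most two solutions. By Rolle's theorem, one lies in $(0,t)$ and one in $(t,1)$. Hence $t$ is unique and $f(t)\ne1$. Corollary 1 now gives Corollary 2(a).

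For the two-sided power family, $\mathcal F=\{0,\theta,1\}$ and $F'(\theta)=k$. The endpoint derivatives are 0 or $\infty$, which gives Corollary 2(b). ∎

### 5.5 Proof of Lemma 2

The reflection $x\mapsto1-x$ exchanges $\theta$ and $\eta$, so it suffices to treat $j\le\mu$. With $u=j/\mu$ and $x=j/n$,

$$\frac{F_\theta(x)}x=u,\qquad\frac{1-F_\theta(x)}{1-x}=1+\frac{ud}{n-\mu+d}\in[1,2].$$

We have $\psi(u)\ge(1-u)^2/2$ on $(0,1]$, and $\psi(1+r)\ge r^2/4$ on $[0,1]$. For $u>1/2$, it follows that

$$nH(x,F_\theta(x))\ge\frac{d^2}{4\mu}+\frac{d^2}{16(n-\mu+d)}\ge\frac{d^2}{16(2v+d)}.$$

The first bound now follows from (5). For $u\le1/2$ and $j>K$, (5) gives

$$b_j\le(ue^{1-u})^j\le(ej/\mu)^{K+1}(\sqrt e/2)^{j-K-1}.$$

Since $\sqrt e<2$, summing over $j$ gives the second bound. ∎

### 5.6 Proof of Theorem 3

Implied constants in this proof depend only on $K$, and we may assume $K\ge2$. Lemma 2 and the bound $b_j\le1$ show that $\mathbb E(M_n)$ is bounded when $v$ is bounded. We may therefore also assume that $v$ is large. Put $h=v^{-1/2}$. By Lemma 2, at a cost of $O(h^{K+1})$, we need keep only the indices with $j\le K$, with $n-j\le K$, or with $|j-\mu|\le v^{3/5}$.

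*The two ends.* For $j\le K$,

$$b_j=\frac1{j!}\Big(\frac{j^2}\mu\Big)^j\Big(1-\frac{j^2}{n\mu}\Big)^{n-j}\prod_{i=0}^{j-1}\Big(1-\frac in\Big).$$

Taking the logarithm of the factor with exponent $n-j$ shows that $b_j$ is a convergent power series in $1/\mu=\eta h^2$ and $1/n=\theta\eta h^2$. It thus has a uniform expansion in $h$, with coefficients polynomial in $\theta$. In particular, $b_1=\eta h^2+O(h^4)$, and $b_j=O(h^4)$ for $2\le j\le K$. By reflection, the two ends together contribute

$$h^2+O(h^4).\tag{12}$$

*The central terms.* For $0\le\mu-j\le v^{3/5}$, set $t=h(\mu-j)$ and $s=ht$. With $x=j/n$,

$$\begin{aligned}x&=\theta(1-\eta s),&1-x&=\eta(1+\theta s),\\F_\theta(x)&=\theta(1-\eta s)^2,&1-F_\theta(x)&=\eta(1+2\theta s-\theta\eta s^2).\end{aligned}\tag{13}$$

Therefore $nH(x,F_\theta(x))=v\chi(s)$, where

$$\chi(s)=\frac{1-\eta s}\eta\,\psi(1-\eta s)+\frac{1+\theta s}\theta\,\psi\Big(1+\frac{\theta s(1-\eta s)}{1+\theta s}\Big).$$

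Since $\psi(1+u)=u^2/2-u^3/3+u^4/4-\cdots$, the denominators $\eta$ and $\theta$ cancel. So $\chi$ is analytic and bounded on a fixed disc about $s=0$, uniformly for $\theta\in[0,1]$, and its Taylor coefficients are polynomials in $\theta$. The first terms are

$$\chi(s)=\frac{s^2}2+\chi_3s^3+\chi_4s^4+\cdots,\qquad\chi_3=-\frac{1+4\theta}6,\qquad\chi_4=\frac{9\theta^2+9\theta-1}{12}.$$

The prefactor in (6) satisfies

$$\frac wh=[(1-\eta s)(1+\theta s)]^{-1/2}=1+w_1s+w_2s^2+\cdots,\qquad w_1=\tfrac12-\theta,\quad w_2=\tfrac38-\theta\eta.$$

The Stirling corrections in (6) expand in powers of

$$\frac1j=\frac{\eta h^2}{1-\eta s},\qquad\frac1{n-j}=\frac{\theta h^2}{1+\theta s},\qquad\frac1n=\theta\eta h^2.$$

It follows that $\log[b_j/(h\phi(t))]$ has an expansion in $h,h^2,\dots,h^K$, with remainder $O(h^{K+1}(1+t^{K+3}))$. The coefficient of $h^i$ is a polynomial in $(t,\theta)$, of degree at most $i+2$ in $t$. As $ht^3\le h^{2/5}$, we may exponentiate to obtain

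$$b_j=h\phi(t)\Big[\sum_{i=0}^Kh^iP_i(t,\theta)+O\big(h^{K+1}(1+t^{3K+3})\big)\Big].\tag{14}$$

Here the $P_i$ are polynomials, with $P_0=1$ and

$$P_1=w_1t-\chi_3t^3,\qquad P_2=w_2t^2-(w_1\chi_3+\chi_4)t^4+\tfrac12\chi_3^2t^6-\tfrac1{12}(1-\theta\eta).$$

The half-normal moments give

$$\begin{aligned}\int_0^\infty\phi P_1\,dt&=\frac{w_1-2\chi_3}{\sqrt{2\pi}}=\frac{5+2\theta}{6\sqrt{2\pi}},\\\int_0^\infty\phi P_2\,dt&=\frac12\Big[w_2-3(w_1\chi_3+\chi_4)+\frac{15}2\chi_3^2-\frac{1-\theta\eta}{12}\Big]=\frac{1-\theta}2.\end{aligned}\tag{15}$$

For $j>\mu$, the same formulas hold with $t=h(j-\mu)$ and with $\theta$ and $\eta$ exchanged.

*Summation.* To the left of $\mu$, the variable $t$ runs through $h(m+\xi)$ for $m=0,1,\dots$. To the right, it runs through $h(m+1-\xi)$. The remainders in (14) sum to $O(h^{K+1})$, and the sums of the main terms extend to all $m\ge0$ at no greater cost.

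If $G$ is a polynomial times $\phi$, the Euler–Maclaurin formula gives, uniformly in $\xi\in[0,1]$,

$$h\sum_{m\ge0}G(h(m+\xi))=\int_0^\infty G-\sum_{l=1}^K\frac{B_l(\xi)}{l!}\,G^{(l-1)}(0)\,h^l+O(h^{K+1}),$$

where the $B_l$ are the Bernoulli polynomials. Applying this to each $\phi P_i$ proves that an expansion of the stated form exists.

The boundary terms of order $h$ cancel, since $B_1(\xi)+B_1(1-\xi)=0$. Those of order $h^2$ vanish, since $\phi'(0)=P_1(0,\theta)=0$. By (2), the constant term is $1+\frac12+\frac12=2$. By (12) and (15),

$$a_1=\frac{(5+2\theta)+(5+2\eta)}{6\sqrt{2\pi}}=\sqrt{\frac2\pi},\qquad a_2=\frac\eta2+\frac\theta2+1=\frac32.\qquad∎$$

### 5.7 Proof of Theorem 4

Boundedness follows from Lemma 2 when $v\le1$, and from Theorem 3 when $v\ge1$.

Suppose that $n\theta_n\to c<\infty$, so that $v\to c$. For fixed $j$, the quantity $nF_{\theta_n}(j/n)$ tends to $j^2/c$ if $j\le c$, and to $2j-c$ if $j>c$. So $b_j$ tends to the $j$th term in the series for $\Lambda(c)$. By Lemma 2, the terms with $n-j\le(n-\mu)/2$ sum to $O(1/n)$, and the others are dominated by a fixed geometric sequence in $j$. Hence $\mathbb E(M_n)\to\Lambda(c)$.

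The same domination, which is locally uniform in $c$, shows that $\Lambda$ is continuous. Equation (3) gives $\Lambda(0)$. Taking $\theta=c/n$ in Theorem 3 and letting $n\to\infty$ gives $\Lambda(c)=2+O(c^{-1/2})$ for $c>1$.

For uniformity, it suffices by symmetry to consider sequences $\theta_n\le1/2$. Every subsequence has a further subsequence on which $n\theta_n$ converges in $[0,\infty]$. If this limit is a finite $c$, then $\mathbb E(M_n)$ and $\Lambda(v)$ both tend to $\Lambda(c)$. If it is infinite, both tend to 2. ∎

### 5.8 Proof of Theorem 5

By the boundedness in Theorem 4, we may assume that $v$ is large. Put $h=v^{-1/2}$. Call $i$ a *zero* if $N_i=i$, and let $R_j$ count the zeros with $j<i<n$. By (2), $M_n>k$ exactly when there are at least $k$ zeros in $\{1,\dots,n-1\}$. Decomposing according to the $k$th of them from the right gives

$$\mathbb P(M_n>k)=\sum_{j=1}^{n-1}b_j\,\mathbb P(R_j=k-1\mid N_j=j).\tag{16}$$

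Call $j$ *central* if $|j-\mu|\le\sqrt v\log v$. By Lemma 2, the remaining $b_j$ sum to $O(1/v)$.

*The conditional sample.* Fix a central $j$, and put $x=j/n$, $m=n-j\ge v/2$ and $s_j=\max(\mu-j,0)/v$. Define

$$\lambda(y)=\frac{(1-y)F_\theta'(y)}{1-F_\theta(y)}.$$

Then $\lambda(y)=2$ for $y\ge\theta$. For $y=\theta(1-\eta s)\le\theta$, (13) gives

$$\lambda(y)=2-\frac{2s}{1+2\theta s-\theta\eta s^2}.$$

Thus $\lambda_j:=\lambda(x)=2-2s_j+O(s_j^2)$. With $\gamma=2-2s_j\ge3/2$, we also have

$$\gamma\le\lambda(y)\le2,\qquad|\lambda(y)-\lambda_j|\le Cn(y-x)/v\qquad(x\le y<1).\tag{17}$$

Condition on $N_j=j$, and rescale $[x,1]$ to $[0,1]$. The $m$ observations in this interval are IID with CDF $G$, where

$$1-G(u)=\exp\Big(-\int_0^u\frac{\lambda(x+(1-x)r)}{1-r}\,dr\Big)\le(1-u)^\gamma.\tag{18}$$

The index $j+i$ is a zero exactly when $i$ of these observations lie in $[0,i/m]$.

*Late zeros.* Write $l=m-i$ and $u=l/m$. If $u>1/2$, then (18) gives

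$$\frac{G(i/m)}{i/m}\ge\frac{1-u^{3/2}}{1-u}\ge\frac54.$$

By (5), a zero at $j+i$ then has conditional probability at most $e^{-i\psi(5/4)}$. If $u\le1/2$, then (5) and (18) bound this probability by

$$e^{-l\psi(u^{\gamma-1})}\le e\,(l/m)^{\gamma-1}e^{-(l-1)\psi(2^{-1/2})}.$$

These last bounds sum to $O(m^{1-\gamma})$, which is $O(1/v)$ because $s_j\le h\log v$. Take $L=\lceil B\log v\rceil$, with $B=1/\psi(5/4)$. The conditional probability of a zero with $L<i<m$ is then $O(1/v)$.

*Early zeros.* By (17) and (18), $G'(u)=\lambda_j+O(L/v)$ on $[0,L/m]$. Each of the counts in the first $L$ cells $((i-1)/m,i/m]$ therefore has mean $\lambda_j+O(L/v)$.

Compare these counts with independent Poisson variables having the same means. Given their totals, the two vectors have the same multinomial law. The inequality of Le Cam (1960) bounds the total variation distance between the binomial$(m,p)$ and Poisson$(mp)$ laws by $mp^2$. So the two vectors are within distance $mG(L/m)^2=O(L^2/v)$. Changing all $L$ means to $\lambda_j$ costs a further $O(L^2/v)$.

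Now consider the random walk started at 0 whose increments are IID Poisson$(\lambda_j)$ variables minus 1. It returns to 0 after time $L$ with probability at most $\sum_{i>L}e^{-i\psi(\lambda_j)}=O(1/v)$. By the strong Markov property, its total number of returns is geometric, with mean $S(\lambda_j)$. By (3), it has exactly $k-1$ returns with probability $\omega_k(\lambda_j)$, where

$$\omega_k(\lambda)=(1-\rho(\lambda))\,\rho(\lambda)^{k-1}.$$

Combining the estimates gives, uniformly in central $j$,

$$\sum_{k\ge1}\big|\mathbb P(R_j=k-1\mid N_j=j)-\omega_k(\lambda_j)\big|=O(v^{-1}\log^2v).\tag{19}$$

*Averaging over $j$.* The map $\lambda\mapsto\omega(\lambda)=(\omega_k(\lambda))_{k\ge1}$ is twice continuously differentiable from $[3/2,2]$ into $\ell^1$. Hence, in that norm,

$$\omega(\lambda_j)=\omega(2)-2s_j\omega'(2)+O(s_j^2).$$

Put $\delta=h\sqrt{2/\pi}$. By Theorem 3 and (14), the sums over central $j$ satisfy

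$$\sum b_j=1+\delta+O(h^2),\qquad2\sum b_js_j=\delta+O(h^2),\qquad\sum b_js_j^2=O(h^2).$$

By (16) and (19), the sequence $(\mathbb P(M_n>k))_{k\ge1}$ is thus within $O(v^{-1}\log^2v)$, in $\ell^1$, of

$$(1+\delta)\,\omega(2)-\delta\,\omega'(2)=\frac{\omega(2-\delta)}{1-\delta}+O(\delta^2).$$

This proves (4).

It remains to compute $D$. The point masses corresponding to the tails $T_k(\lambda)$ are $1-T_1(\lambda)$ at 1, and $(1-\rho(\lambda))^2\rho(\lambda)^{k-1}/(\lambda-1)$ at $k+1$. Implicit differentiation gives $\rho'(2)=-\rho/(2(1-\rho))$. At $\lambda=2$, the mass at 1 therefore has derivative

$$1-\rho-\frac\rho{2(1-\rho)}>0.$$

The mass at $k+1$ has logarithmic derivative

$$\frac\rho{(1-\rho)^2}-1-\frac{k-1}{2(1-\rho)},$$

which is positive for $k=1$ and negative for $k\ge2$. To first order, lowering $\lambda$ from 2 thus removes mass from the points 1 and 2 and adds mass at every other point. By (4), the total variation distance from $Q$ is $-T_2'(2)\,\delta+O(v^{-1}\log^2v)$. Finally,

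$$-T_2'(2)=\rho(1-\rho)+\frac{\rho(1-2\rho)}{2(1-\rho)},$$

which gives the stated value of $D$. ∎

## References

Bingham, N. H., Goldie, C. M., Teugels, J. L., 1987. Regular Variation. Cambridge University Press, Cambridge.

Corless, R. M., Gonnet, G. H., Hare, D. E. G., Jeffrey, D. J., Knuth, D. E., 1996. On the Lambert W function. Advances in Computational Mathematics 5, 329–359.

Dwass, M., 1961. Random crossings of cumulative distribution functions. Pacific Journal of Mathematics 11, 127–134.

Huang, J. S., Shen, P. S., 2007. More maximum likelihood oddities. Journal of Statistical Planning and Inference 137, 2151–2155.

Kotz, S., Van Dorp, J. R., 2004. Beyond Beta: Other Continuous Families of Distributions with Bounded Support and Applications. World Scientific, Singapore.

Le Cam, L., 1960. An approximation theorem for the Poisson binomial distribution. Pacific Journal of Mathematics 10, 1181–1197.

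Nair, V. N., Shepp, L. A., Klass, M. J., 1986. On the number of crossings of empirical distribution functions. Annals of Probability 14, 877–890.

Nguyen, H. D., McLachlan, G. J., 2016. Progress on a conjecture regarding the triangular distribution. arXiv:1607.04807.

Oliver, E. H., 1972. A maximum likelihood oddity. American Statistician 26, 43–44.

Rao, J. S., Tiwari, R. C., 1983. One- and two-sample match statistics. Statistics and Probability Letters 1, 129–135.
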